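\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Ptwo}{\mathcal P_2}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{\textbf{One Inequality and One Limit:\\
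A Short Proof of the Transport Form of Witsenhausen's Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the scalar Witsenhausen counterexample, with Gaussian initial law \(P\),
standard Gaussian noise and control penalty \(k>0\), the optimal cost equals
\(\min_Q\{k^2W_2^2(P,Q)+\mmse(Q)\}\), and the monotone rearrangement of \(P\)
onto any minimizer is an optimal first controller. This theorem is due to Wu
and Verd\'u and is the main theorem of a recent variational study by Zhu. We
give a short, self-contained proof. Young's inequality identifies the objective
with the cost of an explicit pair of controllers. Along a minimizing
subsequence both controllers converge pointwise, and one application of Fatou's
lemma completes the argument. The proof needs no compactness theorem for joint
laws, no truncation, and no continuity theorem for \(W_2\) or the MMSE. In the
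same setting we deduce the absolute continuity of minimizers, the
Euler--Lagrange equation on their support, and the convergence of finite-level
approximations. A second argument proves the vector theorem without Brenier's
theorem, for standard Gaussian noise and any absolutely continuous initial law
with finite second moment.
\end{abstract}

\noindent\textbf{Keywords:} Witsenhausen counterexample; optimal transport;
minimum mean-square error; Helly selection; best response.

\smallskip
\noindent\textbf{MSC 2020:} 93E20, 49Q22.

\section{Introduction}

When two controllers share a cost but not their observations, the first can use
its action to inform the second. Witsenhausen~\cite{W68} showed that this can
make nonlinear policies better than all affine ones, even with linear dynamics,
quadratic costs and Gaussian data. Much of the recent work on his
example~\cite{Zhu,LL,QSDL} starts from a formula of Wu and
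Verd\'u~\cite{WV11}, in which the only unknown is the law \(Q\) of the state
between the two stages:
\begin{equation}\label{eq:intro}
J^\star=\min_{Q\in\Ptwo(\R)}\bigl\{k^2W_2^2(P,Q)+\mmse(Q)\bigr\}.
\end{equation}
The main theorem of Zhu~\cite[Theorem~1.7]{Zhu} consists of this identity, the
attainment of the minimum, and the realization of every minimizer by a monotone
controller.

The proofs of this theorem known to us take a weak limit of measures and then
treat the two terms of \eqref{eq:intro} by separate arguments. The shortest
self-contained one is that of Quartz, Shevchenko, De~Sterck and
Liu~\cite[\S2.1]{QSDL}. We keep the two terms together. The cost is a single
integral of a nonnegative continuous function of the two controllers' values,
and the controllers attached to a minimizing sequence have pointwise limits
along a subsequence. Fatou's lemma therefore applies to the cost as it stands.

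\paragraph{Contributions.}
The statements below are known; the contribution lies in their proofs.
\begin{itemize}
\item \emph{The main theorem.} We prove all of \cite[Theorem~1.7]{Zhu} in two
steps (Theorem~\ref{thm:main}). Beyond basic integration theory, the only
result used is Helly's selection theorem for monotone functions. Compared with
\cite{QSDL}, the proof dispenses with weak compactness of joint laws, with the
separate semicontinuity arguments, and with the reduction to bounded variables.
\item \emph{Consequences in the scalar Gaussian problem.} We recover absolute
continuity, the Euler--Lagrange conditions and finite-level convergence,
without differentiating \(W_2\) or the MMSE with respect to a measure. We do
not assert that the optimal law is supported on an interval
(Remark~\ref{rem:interval}).
\item \emph{The vector problem.} For standard Gaussian noise and an absolutely
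continuous prior with finite second moment, we prove the theorem in \(\R^d\)
without any result from transport theory (Theorem~\ref{thm:vector}). The fact
that a posterior mean determines its prior replaces Brenier's theorem.
\end{itemize}

\paragraph{Organization.}
This section ends with the complete proof of the main theorem.
Section~\ref{sec:related} compares it with earlier proofs and credits its
ingredients. Sections~\ref{sec:char} and~\ref{sec:finite} derive the scalar
consequences, Section~\ref{sec:vector} treats the vector problem, and
Section~\ref{sec:conclusion} concludes.

\subsection{Classical Formulation}

\begin{definition}[Witsenhausen problem]\label{def:problem}
Fix \(k,\sigma>0\), and take independent variables
\(X_0\sim P:=\mathcal N(0,\sigma^2)\) and \(N\sim\mathcal N(0,1)\). The first
controller moves the state to \(Y=f(X_0)\). The second sees \(Z=Y+N\) and
outputs \(g(Z)\). We denote by \(J^\star\) the infimum, over Borel maps
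\(f,g:\R\to\R\), of
\[
J(f,g):=k^2\,\E\bigl[(X_0-Y)^2\bigr]+\E\bigl[(Y-g(Z))^2\bigr].
\]
\end{definition}

With \(\phi\) the standard normal density, the cost is
\begin{equation}\label{eq:cost}
J(f,g)=\iint\Bigl[k^2\bigl(x-f(x)\bigr)^2+\bigl(f(x)-g(z)\bigr)^2\Bigr]
\phi\bigl(z-f(x)\bigr)\,dz\,P(dx).
\end{equation}
It is infinite unless \(f\in L^2(P)\).

\subsection{Notation and a Standard Fact}

Let \(\Ptwo(\R)\) be the set of laws with finite second moment, and let
\(f_\#P\) be the law of \(f(X_0)\). For \(Q\in\Ptwo(\R)\) put
\[
W_2^2(P,Q):=\inf_{X\sim P,\ Y\sim Q}\E\bigl[(X-Y)^2\bigr],
\qquad
\mmse(Q):=\E\bigl[\Var(Y\mid Y+N)\bigr],
\]
where in the second expression \(Y\sim Q\) is independent of \(N\). The
objective in \eqref{eq:intro} is
\[
\cJ(Q):=k^2W_2^2(P,Q)+\mmse(Q)<\infty .
\]
Write \(F_Q\) for the distribution function of \(Q\) and
\(F_Q^{-1}(t):=\inf\{y:F_Q(y)\ge t\}\) for \(0<t<1\). To each \(Q\) we attach
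the observation density \(p_Q:=Q*\phi>0\) and the pair of controllers
\begin{equation}\label{eq:pair}
f_Q:=F_Q^{-1}\circ F_P,
\qquad
m_Q(z):=\frac{1}{p_Q(z)}\int y\,\phi(z-y)\,Q(dy).
\end{equation}
The monotone rearrangement \(f_Q\) is nondecreasing and left-continuous, and
\(f_Q(X_0)\sim Q\) because \(F_P(X_0)\) is uniform. By Bayes' rule, \(m_Q(z)\)
is the posterior mean \(\E[Y\mid Y+N=z]\).

We use the following classical consequence of the diagonal argument.

\begin{fact}[Helly's selection theorem]\label{fact:helly}
A sequence of nondecreasing functions \(\R\to\R\) that is bounded at each point
has a subsequence that converges at every point.
\end{fact}

\subsection{MMSE Reduction}

\begin{lemma}[Completing the square]\label{lem:mmse}
Let \(f\in L^2(P)\), let \(Q=f_\#P\), and let \(g\) be Borel. Then
\begin{equation}\label{eq:square}
J(f,g)=k^2\,\E\bigl[(X_0-f(X_0))^2\bigr]+\mmse(Q)+\int(g-m_Q)^2\,p_Q\,dz
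\ \ge\ \cJ(Q).
\end{equation}
\end{lemma}

\begin{proof}
Given \(Z=z\), the mean of \((Y-g(z))^2\) is
\(\Var(Y\mid Z=z)+(g(z)-m_Q(z))^2\). Integration against \(p_Q\) gives the
equality. The inequality holds because \((X_0,f(X_0))\) is a coupling of \(P\)
and \(Q\).
\end{proof}

\subsection{The Optimal-Transport Reformulation}

\begin{theorem}[{\cite{WV11}; \cite[Theorem~1.7]{Zhu}}]\label{thm:main}
In the setting of Definition~\ref{def:problem},
\[
J^\star=\inf_{Q\in\Ptwo(\R)}\bigl\{k^2W_2^2(P,Q)+\mmse(Q)\bigr\},
\]
and the infimum is attained. For every minimizer \(Q^\star\), the map
\(f^\star=F_{Q^\star}^{-1}\circ F_P\) is the optimal transport map from \(P\)
to \(Q^\star\), and the deterministic pair \((f^\star,m_{Q^\star})\) has cost
\(J^\star\).
\end{theorem}

\begin{proof}
\emph{Step 1: the inequality.} Fix \(Q\in\Ptwo(\R)\), write \(f=f_Q\), and set
\[
u(x):=\int_0^xf(t)\,dt,\qquad v(y):=\sup_x\,\{xy-u(x)\}.
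\]
Since \(f\) is nondecreasing, \(u(x')\ge u(x)+f(x)(x'-x)\) for all \(x,x'\).
Thus
\begin{equation}\label{eq:young}
xy\le u(x)+v(y),\qquad\text{with equality if }y=f(x).
\end{equation}
The bound \(|u(x)|\le|x|\,(|f(0)|+|f(x)|)\) gives \(u\in L^1(P)\), and the
equality case then gives \(v\in L^1(Q)\). For any \(X\sim P\) and \(Y\sim Q\)
we obtain
\[
\E[XY]\ \le\ \int u\,dP+\int v\,dQ\ =\ \E[Xf(X)].
\]
The marginals fix \(\E[X^2]\) and \(\E[Y^2]\), so
\(\E[(X-f(X))^2]=W_2^2(P,Q)\). (No other coupling is optimal: equality forces
\(X\) to maximize \(x\mapsto xY-u(x)\) a.s., and \(u'=f\) off a countable set.)
Lemma~\ref{lem:mmse} now gives
\begin{equation}\label{eq:realize}
\cJ(Q)=J(f_Q,m_Q)\qquad\text{for every }Q\in\Ptwo(\R).
\end{equation}
Together, \eqref{eq:square} and \eqref{eq:realize} prove every assertion except
attainment.

\emph{Step 2: the limit.} Let \(\cJ(Q_j)\to L<\infty\) and put
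\(f_j:=f_{Q_j}\). By \eqref{eq:realize} the \(f_j\) are bounded in \(L^2(P)\).
They are then bounded at each point, since monotonicity gives
\[
f_j(x)^2\,\min\{F_P(x),1-F_P(x)\}\ \le\ \E\bigl[f_j(X_0)^2\bigr].
\]
By Fact~\ref{fact:helly} we may assume that \(f_j\) converges pointwise to some
\(f:\R\to\R\). For fixed \(z\), both \(\phi(z-y)\) and \(y\,\phi(z-y)\) are
bounded and continuous in \(y\), so
\[
m_{Q_j}(z)=\frac{\int f_j\,\phi(z-f_j)\,dP}{\int\phi(z-f_j)\,dP}
\ \longrightarrow\
\frac{\int f\,\phi(z-f)\,dP}{\int\phi(z-f)\,dP}=:g(z).
\]
Fatou's lemma in \eqref{eq:cost} yields
\(J(f,g)\le\lim_jJ(f_j,m_{Q_j})=L\). Hence \(f\in L^2(P)\), and
\(\cJ(f_\#P)\le L\) by \eqref{eq:square}. For a minimizing sequence, \(f_\#P\)
is therefore a minimizer.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Existence of optimal controllers.}
Witsenhausen~\cite[Theorem~1]{W68} proved that an optimal pair exists, and the
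use of Helly's theorem on monotone first controllers is his. He obtains
monotonicity from a study of best responses and handles the estimation cost
through the Fisher information of the observation. Step~2 needs neither. His
paper does not contain the transport formula. Ajorlou and
Jadbabaie~\cite{AJ}, following him, combine the selection step with pointwise
convergence of posterior means in a restricted class of policies. General
existence theorems for teams, based on static reduction and randomized
policies, appear in \cite{GYBL,Y20}; the vector counterexample is covered
in~\cite{GYBL}.

\paragraph{Optimal transport and MMSE.}
Wu and Verd\'u~\cite{WV11} derive \eqref{eq:intro} from three results: the
optimality of the monotone coupling, the lower semicontinuity of \(W_2\), and
their theorem that the MMSE is weakly continuous~\cite{WV12}. Zhu~\cite{Zhu}
cites the first and third and proves the second by a further compactness
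argument for optimal couplings. Our Step~1 proves the first by the classical
convexity argument of Knott and Smith~\cite{KS}. The other two are not used.

\paragraph{The closest proof.}
Quartz et al.~\cite[\S2.1]{QSDL} already avoid the MMSE continuity theorem.
They extract a weak limit of joint laws, use weak lower semicontinuity for the
control cost, and apply Fatou's lemma to a conditional-variance formula for the
MMSE. The observation that bounded Gaussian kernels and Fatou's lemma suffice
for the estimation term thus appears in their paper. They then prove the
rearrangement inequality for bounded nonnegative variables, shift to bounded
variables, and remove a truncation by an \(L^2\) limit.

Our saving comes from establishing \eqref{eq:realize} first. Joint laws then
never have to converge, and one passage to the limit in the cost replaces their
three (Table~\ref{tab:compare}). The ingredients are all classical, and the
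saving over \cite{QSDL} is smaller than the saving over \cite{WV11,Zhu}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{L{2.4cm}|L{4cm}|L{4.2cm}|L{3.6cm}}
 & Zhu \cite{Zhu} & Quartz et al.\ \cite{QSDL} & This paper\\ \hline
Rearrangement & cited & tail integrals, then shift, then truncation limit
 & inequality \eqref{eq:young}\\
Compactness & laws on \(\R\), then couplings on \(\R^2\)
 & joint laws on \(\R^2\) & monotone functions on \(\R\)\\
Control cost & optimal couplings and truncation & weak lower semicontinuity
 & Fatou's lemma in \eqref{eq:cost}\\
Estimation cost & cited continuity theorem
 & variance formula and Fatou's lemma & covered by the same application
\end{tabular}
\caption{What each proof of Theorem~\ref{thm:main} uses.}
\label{tab:compare}
\end{table}

\paragraph{Best responses and regularity.}
Pointwise minimization against a fixed second controller goes back to
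\cite{W68}. Wu and Verd\'u~\cite{WV11} showed that an optimal first controller
has a real-analytic left inverse. Etesami and Touri~\cite[\S2]{ET} give a short
account of these facts. Lemma~\ref{lem:growth} follows their Lemma~2.1, and
Proposition~\ref{prop:ac} is a variant of part of their Proposition~2.3.

\paragraph{The vector problem.}
In \(\R^d\), Zhu~\cite[\S6]{Zhu} obtains the first controller from Brenier's
theorem~\cite{B91}. We use instead the known fact that, in Gaussian noise, the
posterior mean determines the prior~\cite{WV12,DPS}. We have not seen this fact
used to identify the transport map. The general plan of constructing a
potential first and reading off the push-forward from optimality resembles
Gangbo's proof of Brenier's theorem~\cite{G94}.

\section{Characterization of the Optimal Distribution}\label{sec:char}

We stay in the setting of Definition~\ref{def:problem} and hold the second
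controller fixed. For \(Q\in\Ptwo(\R)\) let
\begin{equation}\label{eq:psi}
\Psi_Q(y):=\int\bigl(y-m_Q(z)\bigr)^2\phi(z-y)\,dz,
\qquad
c_Q(x,y):=k^2(x-y)^2+\Psi_Q(y).
\end{equation}
Then \(\int\Psi_Q\,dQ=\mmse(Q)\), and \(J(f,m_Q)=\int c_Q(x,f(x))\,P(dx)\) for
every Borel \(f\). A point \(y\) minimizes \(c_Q(x,\cdot)\) exactly when it
attains the supremum in
\begin{equation}\label{eq:w}
w_Q(x):=\sup_y\,\{xy-\theta_Q(y)\},
\qquad
\theta_Q(y):=\frac{y^2}{2}+\frac{\Psi_Q(y)}{2k^2}.
\end{equation}
Such a point is a subgradient at \(x\) of the convex function \(w_Q\).

\begin{lemma}[Growth bound]\label{lem:growth}
If \(Y\sim Q\in\Ptwo(\R)\) is independent of \(N\), then for every \(z\),
\begin{equation}\label{eq:growth}
\E\bigl[(Y-z)^2\mid Y+N=z\bigr]\le\E\bigl[(Y-z)^2\bigr].
\end{equation}
Consequently \(\Psi_Q\) is smooth and grows at most quadratically.
\end{lemma}

\begin{proof}
Let \(D=(Y-z)^2\) and let \(D'\) be an independent copy. Taking expectations in
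\((D-D')(e^{-D/2}-e^{-D'/2})\le0\) gives
\(\E[De^{-D/2}]\le\E[D]\,\E[e^{-D/2}]\), which is \eqref{eq:growth}. By
Jensen's inequality, \(m_Q\) grows at most linearly. Both claims now follow
from
\[
\Psi_Q(y)=y^2-2y\,(m_Q*\phi)(y)+(m_Q^2*\phi)(y).\qedhere
\]
\end{proof}

For the rest of this section, fix a minimizer \(Q^\star\) and write
\(f,m,\Psi,c,\theta,w\) for the objects attached to it.

\subsection{Absolute Continuity}

\begin{proposition}[Pointwise optimality]\label{prop:ac}
For every \(x\), the point \(f(x)\) minimizes \(c(x,\cdot)\), and
\(\theta'(f(x))=x\). In particular, \(f\) is strictly increasing and
\(Q^\star\) is absolutely continuous.
\end{proposition}

\begin{proof}
Fix \(y\) and let \(B:=\{x:c(x,y)<c(x,f(x))\}\). If \(P(B)>0\), redefining
\(f\) to be \(y\) on \(B\) would lower the cost of the optimal pair \((f,m)\).
So \(P(B)=0\). Since \(f\) is left-continuous and \(c\) is continuous, a
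nonempty \(B\) would contain an interval. Thus \(B\) is empty for every \(y\).

The first-order condition in \eqref{eq:w} is \(\theta'(f(x))=x\), so \(f\) is
injective. If \(A\) is a Lebesgue-null Borel set, then
\(f^{-1}(A)\subseteq\theta'(A)\), and \(\theta'(A)\) is null because
\(\theta'\) is locally Lipschitz. Hence \(Q^\star(A)=0\).
\end{proof}

\subsection{Euler--Lagrange Characterization}

Take \(u,v\) from Step~1 of Theorem~\ref{thm:main} with \(Q=Q^\star\), and set
\(\varphi^\star(y):=\tfrac12y^2-v(y)\). By \eqref{eq:young}, the functions
\(\varphi^\star\) and \(\tfrac12x^2-u(x)\) are conjugate for the cost
\(\tfrac12(x-y)^2\), and their integrals sum to \(\tfrac12W_2^2(P,Q^\star)\).
So \(\varphi^\star\) is a Kantorovich potential. Any other optimal conjugate
pair differs only by additive constants, since the convex function that
replaces \(u\) must have subgradient \(f(x)\) at almost every \(x\).

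\begin{theorem}[{Euler--Lagrange conditions; cf.\ \cite[Theorem~3.14]{Zhu}}]
\label{thm:EL}
Let \(T^\star:=F_P^{-1}\circ F_{Q^\star}\) and \(s:=(\log p_{Q^\star})'\).
There is a constant \(\lambda\) such that
\(2k^2\varphi^\star+\Psi\ge\lambda\) on \(\R\), with equality on
\(\supp Q^\star\). Moreover,
\begin{equation}\label{eq:EL}
2k^2\bigl(y-T^\star(y)\bigr)+\Psi'(y)=0\qquad\text{for all }y\in\supp Q^\star,
\end{equation}
and \(\Psi\) has the score form \(\Psi=1+(2s'+s^2)*\phi\).
\end{theorem}

\begin{proof}
\emph{Step 1: the multiplier.} By Proposition~\ref{prop:ac}, \(w\) is finite
and has subgradient \(f(x)\) at every \(x\). So \(w=u-\kappa\) for a constant
\(\kappa\). By \eqref{eq:w},
\[
\theta(y)\ge xy-u(x)+\kappa,\qquad\text{with equality if }y=f(x).
\]
Taking the supremum over \(x\) gives \(\theta\ge v+\kappa\), with equality on
\(f(\R)\). The convex function \(v\) is therefore finite, hence continuous, and
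equality extends to \(\overline{f(\R)}\supseteq\supp Q^\star\). As
\(2k^2\varphi^\star+\Psi=2k^2(\theta-v)\), we may take \(\lambda=2k^2\kappa\).

\emph{Step 2: the equation.} Since \(f\) is strictly increasing,
\(F_{Q^\star}(f(x))=F_P(x)\). Thus \(T^\star(f(x))=x=\theta'(f(x))\). The map
\(T^\star:\R\to[-\infty,\infty]\) is continuous because \(Q^\star\) has no
atoms. Hence \(T^\star=\theta'\) on \(\supp Q^\star\), which is \eqref{eq:EL}.

\emph{Step 3: the score form.} Differentiation under the integral gives
\(s(z)=m(z)-z\) and \(s'(z)=\Var(Y\mid Z=z)-1\). Both grow at most
quadratically by \eqref{eq:growth}, so Gaussian integration by parts yields
\[
\Psi(y)=\E\bigl[(N+s(y+N))^2\bigr]
=1+\E\bigl[2s'(y+N)+s(y+N)^2\bigr].\qedhere
\]
\end{proof}

\begin{remark}[The support]\label{rem:interval}
Proposition~3.6 and Theorem~3.14 of \cite{Zhu} also describe \(\supp Q^\star\)
as an interval. This is not part of the main theorem, and we neither prove nor
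use it. It conflicts with the computer-assisted result
\cite[Theorem~B]{QSDL} that every optimal first controller has jumps when
\(k=1/5\) and \(\sigma=5\), since a jump of \(f\) leaves a gap in the support.
Equation~\eqref{eq:EL} holds on the whole support, whether or not it is
connected.
\end{remark}

\section{The Finite-Level Program}\label{sec:finite}

Step~2 of Theorem~\ref{thm:main} also applies when the number of levels is
limited. Let \(J_n^\star\) be the infimum of \(\cJ\) over laws supported on at
most \(n\) points.

\begin{proposition}[{Finite-level approximation; cf.\
\cite[Proposition~4.1]{Zhu}}]\label{prop:finite}
In the setting of Definition~\ref{def:problem}, each \(J_n^\star\) is attained,
and \(J_n^\star\downarrow J^\star\). If \(Q_n^\star\) attains \(J_n^\star\),
then every weak limit point of \((Q_n^\star)\) minimizes \(\cJ\).
\end{proposition}

\begin{proof}
\emph{Attainment.} Apply Step~2 to a minimizing sequence of laws with at most
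\(n\) support points. Each \(f_j\) takes at most \(n\) values. So does the
pointwise limit, since \(n+1\) distinct values of the limit would give \(n+1\)
distinct values of \(f_j\) for large \(j\).

\emph{Convergence.} The values \(J_n^\star\) are nonincreasing and at least
\(J^\star\). Fix a minimizer \(Q^\star\) and choose simple functions
\(h_j\to f_{Q^\star}\) pointwise with \(|h_j|\le|f_{Q^\star}|\). By
\eqref{eq:square}, Lemma~\ref{lem:growth} and dominated convergence,
\[
\inf_nJ_n^\star\ \le\ J(h_j,m_{Q^\star})
=\int c_{Q^\star}(x,h_j(x))\,P(dx)\ \longrightarrow\ J^\star .
\]

\emph{Limit points.} Suppose \(Q_{n_j}^\star\to Q\) weakly, and apply Step~2
with \(L=J^\star\). Pointwise convergence of maps implies weak convergence of
their laws, so \(Q\) is the minimizer \(f_\#P\) produced there.
\end{proof}

\section{The Vector Counterexample}\label{sec:vector}

Now let \(X_0\sim P\in\Ptwo(\R^d)\) and \(N\sim\mathcal N(0,I_d)\) be
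independent. Read squares as squared Euclidean norms, products of vectors as
inner products, \(\Var\) as the trace of the covariance, and \(\phi\) as the
density of \(N\). The definitions of \(J,\cJ,p_Q,m_Q,\Psi_Q,c_Q,w_Q\) carry
over, as do Lemmas~\ref{lem:mmse} and~\ref{lem:growth} and their proofs. The
quantile map \(f_Q\) is no longer available, and we replace it by the best
response to \(m_Q\).

We use two textbook facts. A finite convex function on \(\R^d\) is
differentiable Lebesgue-a.e.~\cite[Theorem~25.5]{R70}. A sequence of laws with
bounded second moments has a subsequence that converges weakly to a law in
\(\Ptwo(\R^d)\).

\begin{theorem}[Vector reformulation]\label{thm:vector}
Let \(k>0\) and \(d\ge1\), let the noise be standard Gaussian, and let
\(P\in\Ptwo(\R^d)\) be absolutely continuous. Then
\(J^\star=\min_{Q\in\Ptwo(\R^d)}\cJ(Q)\). For every minimizer \(Q^\star\), the
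gradient \(\nabla w_{Q^\star}\) of the convex function \eqref{eq:w} is an
optimal transport map from \(P\) to \(Q^\star\), and the pair
\((\nabla w_{Q^\star},m_{Q^\star})\) has cost \(J^\star\).
\end{theorem}

\begin{proof}
Put \(V:=\inf\cJ\). Lemma~\ref{lem:mmse} gives \(J^\star\ge V\).

\emph{Step 1: the best response.} For \(Q\in\Ptwo(\R^d)\), the function
\(c_Q(x,\cdot)\) is continuous and at least \(k^2|x-\cdot|^2\), so it attains
its minimum \(e_Q(x)\ge0\). Thus \(w_Q\) is finite, and wherever it is
differentiable the minimizing point is \(\nabla w_Q(x)\). Set \(\nabla w_Q=0\)
on the remaining \(P\)-null set. Integrating \(e_Q(x)\le c_Q(x,y)\) against
each coupling of \(P\) and \(Q\), and taking the infimum, gives
\begin{equation}\label{eq:response}
J(\nabla w_Q,m_Q)=\int e_Q\,dP\ \le\ \cJ(Q).
\end{equation}

\emph{Step 2: the limit.} Let \(\cJ(Q_j)\to V\). The second moments are
bounded, because
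\(\int|y|^2\,dQ_j\le2\int|x|^2\,dP+2W_2^2(P,Q_j)\). We may therefore assume
\(Q_j\to Q\in\Ptwo(\R^d)\) weakly, and then \(m_{Q_j}\to m_Q\) pointwise. We
claim that \(e_Q(x)\le\liminf_je_{Q_j}(x)\) for every \(x\). If the right side
is finite, pass to a subsequence that realizes it. The corresponding minimizing
points \(y_j\) are bounded, so we may assume \(y_j\to y\). Fatou's lemma in
\eqref{eq:psi} gives
\(e_Q(x)\le c_Q(x,y)\le\lim_jc_{Q_j}(x,y_j)\), as claimed. Integrating in
\(x\), with Fatou's lemma and \eqref{eq:response}, we find
\[
J(f,m_Q)\le V,\qquad\text{where }f:=\nabla w_Q .
\]

\emph{Step 3: the posterior mean determines the law.} Let \(R:=f_\#P\), which
lies in \(\Ptwo(\R^d)\) because the cost is finite. By Lemma~\ref{lem:mmse},
\[
V\ \ge\ J(f,m_Q)
=k^2\,\E|X_0-f(X_0)|^2+\mmse(R)+\int|m_Q-m_R|^2p_R\,dz
\ \ge\ \cJ(R)\ \ge\ V .
\]
Equality holds throughout. So \(J^\star=V=\cJ(R)\), the map \(f\) transports
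\(P\) optimally to \(R\), and the continuous functions \(m_Q\) and \(m_R\)
agree. Tweedie's formula \(\nabla\log p_Q(z)=m_Q(z)-z\), obtained by
differentiating \(Q*\phi\), shows that \(p_Q/p_R\) is constant. Both are
probability densities, so \(Q*\phi=R*\phi\). The Fourier transform of \(\phi\)
has no zeros, whence \(Q=R\).

Thus \(Q\) is a minimizer with all the stated properties. To obtain them for a
given minimizer \(Q^\star\), take the constant sequence \(Q_j=Q^\star\).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The transport form of the scalar Gaussian Witsenhausen problem follows from
Young's inequality, Helly's theorem and one use of Fatou's lemma. Once the
optimal pair is known to exist, fixing its second controller gives absolute
continuity, the Euler--Lagrange conditions and finite-level convergence. We
have not revisited the Gaussian stability analysis, the asymptotics or the
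algorithms of~\cite{Zhu}.

Two questions about the method remain.
\begin{itemize}
\item \emph{Other noise laws.} Step~3 of Theorem~\ref{thm:vector} relies on
Tweedie's formula. For which other noise laws does the posterior mean identify
the transport map?
\item \emph{More stages.} With intermediate controllers, it is not clear that a
minimizing sequence can be chosen monotone at every stage. Is there another way
to obtain pointwise limits of all the controllers?
\end{itemize}

\end{document}
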